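# Transparent β-likeness with Near-Optimal Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

How much precision must a truthful release give up to bound the confidence of an adversary who knows how it was produced? Heterogeneous generalization offers β-likeness, but its existing algorithm may lose a constant fraction of all precision on data that need no generalization. Transparent anonymization accounts for knowledge of the algorithm, but targets ℓ-diversity and has had its utility assessed experimentally.

In this paper, we consider $n$ tuples with $d$ quasi-identifiers and one sensitive attribute of $m$ values. The adversary knows the algorithm, all quasi-identifiers, and the sensitive value counts, and deems all arrangements of these values equally likely. For every rational $\beta\ge0$, we give a scheme, running in expected polynomial time, under which that adversary's exact posterior obeys β-likeness. On every input, its expected normalized information loss exceeds that of the best β-like generalization by $O((m\log n/n)^{1/d})$ for $d\ge3$, and by $\sqrt{m/n}$ times logarithmic factors for $d\le2$. For fixed rational β, any $m>1+\beta$, and infinitely many $n$, we show that a worst-case excess of $\Omega((m/n)^{1/d})$ is unavoidable.

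## 1 Introduction

Generalization publishes each person's *sensitive value* (SV) next to an imprecise, yet correct, form of that person's *quasi-identifiers* (QIs). By β-likeness [2], publication may raise an adversary's confidence in an SV by a factor of at most $1+\beta$. Gkountouna et al. [7] ask for a β-like *heterogeneous* generalization, whose records need not form groups, of least Global Certainty Penalty (GCP), a loss measure in $[0,1]$. Their main result [7, Theorem 7] states that bucketization followed by randomized assignment extraction yields β-likeness.

That result leaves two matters open. First, its proof rests on the equiprobability of assignments in a graph. It does not compute the posterior of an adversary who also exploits the dependence of that graph on the SVs. Second, it does not bound the loss, which can be far from optimal.

Table 1: A data set that needs no generalization for $\beta=1/2$

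| | SV $a$ | SV $b$ |
|---|---|---|
| QI $=0$ | $3n/8$ | $n/8$ |
| QI $=1$ | $n/8$ | $3n/8$ |

The data in Table 1 are already $\frac12$-like, so the optimal GCP is 0. The scheme of [7] forms one bucket per SV and matches the two buckets to each other. At least half of the matched pairs differ in their QI, so its GCP is at least $1/2$ for every $n$.

We address both matters, for one sensitive attribute and an adversary with a uniform prior over arrangements of the SVs. Let

$$\varepsilon=\begin{cases}(m\log n/n)^{1/d}& d\ge3,\\ (m\log n/n)^{1/2}\log n& d=2,\\ (m\log n/n)^{1/2}& d=1.\end{cases}\tag{1}$$

Our scheme is truthful, adds no dummy tuples, and is *transparent*: β-likeness holds for the exact posterior given the algorithm. On every input, its expected GCP is at most $\mathrm{OPT}+O(\varepsilon)$ (Theorem 2). Here OPT is the optimum for the same β over all generalizations, including those that take no precaution against knowledge of the algorithm. The hidden constant is absolute.

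For fixed rational β, $m>1+\beta$, and $d\ge2$, no transparent scheme improves this worst-case excess by more than logarithmic factors (Theorem 3). For $d\ge3$ the gap is $O((\log n)^{1/d})$. Our results are asymptotic, and we report no experiments.

## 2 Background and Related Work

**Heterogeneous Generalization.** Non-homogeneous recoding appears in [16] and, in free form, in [5]. It was brought to β-likeness in [7]. Approximation guarantees are known for homogeneous ℓ-diversity by suppression [18]. We know of none for heterogeneous β-likeness, even without transparency.

**Knowing the Algorithm.** The minimality attack [15] infers SVs from the fact that an algorithm found generalization necessary. Xiao et al. [17] define transparency by the posterior over equally likely inputs and give three algorithms for ℓ-diversity. We adapt their definition to the adversary of [7]. For $\beta=0$, it becomes the *perfect sample privacy* of Rassouli et al. [12], who maximize mutual information, without truthfulness, by a linear program that is exponentially large in general.

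**Borrowed Ideas.** Bounding transport costs along a hierarchical partition is standard [13], and yields the rate $n^{-1/d}$ for differentially private synthetic data [8], which are not truthful. Transport also serves to remove dependence on a protected variable [10]. Our smoothing step is modeled on soft thresholding [6], and our random cuts on context-tree weighting [14]. Lemma 5 is akin to the regularizing effect of transport projections under a density cap [4].

**Measuring Utility.** A *region* has an interval for each numerical attribute and a set for each categorical one. As in [7], an interval is penalized by its length relative to the domain, and a set of $c$ out of $D\ge2$ categories by $(c-1)/(D-1)$. The *width* of a region is the average of its $d$ penalties. A *record* is a region with an SV, and a *release* is a multiset of $n$ records. Its *loss* is the sum of their widths, and its GCP is the loss divided by $n$.

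For a set $u$ of individuals, $B_u$ is the smallest region containing their QIs, and $w_u$ is its width. The function $\delta(i,j)=w_{\{i,j\}}$ is a pseudometric bounded by 1.

**Tools.** We write $\log$ for $\log_2$, Ent for entropy in nats, and TV for total variation distance. We use the following facts.

- **(F1)** If $X$ has mean $\mu>0$ and is hypergeometric or a sum of independent indicators, then $\Pr[X<\mu-t]\le e^{-t^2/2\mu}$ for $t\ge0$ [9].
- **(F2)** Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. At most $e^{n\,\mathrm{Ent}(p)}$ sequences of length $n$ have empirical distribution $p$. If $p$ is such a distribution on $k$ letters, then $n$ independent draws from $p$ have empirical distribution $p$ with probability at least $(n+1)^{-k}$ [3].
- **(F3)** Given a rational table and two laminar families of sets of cells, one can efficiently draw an integer table whose expectation is the given table, and in which every entry, and the sum over every such set, is the floor or ceiling of its original value [1].
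- **(F4)** Convex quadratic programs with rational data are exactly solvable in polynomial time [11].

## 3 Transparent 0-likeness

Fix the QIs of $n\ge2$ individuals and the supports $n_v\ge1$ of $m$ SVs, and let $\phi_v=n_v/n$. A *world* $s$ gives each individual $i$ an SV $s_i$, respecting these supports. We denote the set of worlds by $\Omega$. An individual *matches* a record whose region contains her QIs. A release is *truthful* for $s$ if some bijection, called a *true assignment*, sends each $i$ to a matching record with SV $s_i$.

**Definition 1** (Threat model). *The adversary knows the QIs, the supports, the scheme, and β, and has the uniform prior on $\Omega$.*

**Definition 2** (Transparent β-likeness). *A randomized scheme is* transparently β-like *if its release is always truthful and, for uniform $s\in\Omega$, every possible release $R$ satisfies $\Pr[s_i=v\mid R]\le(1+\beta)\phi_v$ for all $i,v$.*

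We compete against releases that need only satisfy a syntactic condition.

**Definition 3** (Witness). *A* witness *for a release is a doubly stochastic matrix $Y$, with $Y_{ir}>0$ only if individual $i$ matches record $r$, such that $\sum_{r\text{ with SV }v}Y_{ir}\le(1+\beta)\phi_v$ for all $i,v$. We let $\mathrm{OPT}_\beta(s)$ be the least GCP of a release that is truthful for $s$ and has a witness.*

A partition into β-like groups [2] has a witness, as does a regular generalization graph satisfying [7, Definition 4]: give each individual's matches equal weights. Allowing unequal weights can only lower the optimum.

**Problem 1.** *Find a transparently β-like scheme whose GCP is close to $\mathrm{OPT}_\beta(s)$ on every world $s$.*

### 3.1 Delimiting the Optimum

A *profile* is a nonnegative $n\times m$ matrix $M$ with row sums 1 and column sums $n_v$. Worlds are the 0/1 profiles, and $\Phi$ is the profile whose rows all equal $\phi$. We write $M(u,v)=\sum_{i\in u}M_{iv}$. A profile is *β-like* if $M_{iv}\le(1+\beta)\phi_v$ throughout.

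A *transport* from $A$ to $M$ consists of amounts $f^v_{ij}\ge0$ with $\sum_jf^v_{ij}=A_{iv}$ and $\sum_if^v_{ij}=M_{jv}$. Its cost is $\sum f^v_{ij}\delta(i,j)$. The least cost, $W(A,M)$, obeys the triangle inequality. If $A$ and $M$ agree outside a set $u$, then shipping only the surplus gives

$$W(A,M)\le w_u\sum_{i\in u}\mathrm{TV}(A_i,M_i).\tag{2}$$

Let $W_\beta(A)$ be the least $W(A,M)$ over β-like profiles $M$.

**Lemma 1.** *(a) Every release of a transparently β-like scheme has a witness. (b) $W_\beta(s)\le n\,\mathrm{OPT}_\beta(s)$. (c) $W_{(1-1/n)\beta}(s)\le W_\beta(s)+1$, and if $\beta\le1/n$, then $W_0(s)\le W_\beta(s)+1$.*

*Proof.* (a) Fix a true assignment for each possible world, and average the permutation matrices under the posterior.

(b) Given a witness $Y$, ship, for each record $r$, an amount $Y_{ir}$ of its SV from its true owner to each $i$. The resulting profile is β-like. Both ends of a shipment match $r$, so the cost due to $r$ is at most its width.

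(c) Let $M$ attain $W_\beta(s)$. The profile $(1-1/n)M+\Phi/n$ is $(1-1/n)\beta$-like and, by (2), within distance 1 of $M$. Also, $\mathrm{TV}(M_i,\phi)=\sum_v(M_{iv}-\phi_v)_+\le\beta$, so $W(M,\Phi)\le\beta n$. □

### 3.2 Partitioning

Set $\lambda=60\lceil\log n\rceil$ and $\Lambda=m\lambda$. To *suppress* means to publish all $n$ SVs with the region $B_{[n]}$. If $n<\Lambda$, then $\varepsilon$ exceeds an absolute constant, so always suppressing meets our bounds. Henceforth we assume $n\ge\Lambda\ge60$.

We build a binary tree from the QIs alone. Rescale each domain to $[0,1]$, placing categories at equal spacing in any order. The root is $[n]$. We split each node into two halves, of sizes differing by at most one, by sorting on one attribute, and cycle through the attributes by depth. We stop at depth $J=\lfloor\log(n/\Lambda)\rfloor$. Each leaf then holds at least $\Lambda$ individuals, and there are at most $n$ pairs $(u,v)$ of a node and an SV. Define

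$$\Delta=\sum_{u\text{ leaf}}|u|\,w_u+\sum_{u\text{ internal}}\sqrt{\Lambda|u|}\;w_u .$$

**Lemma 2.** *$\Delta=O(n\varepsilon)$, with an absolute constant.*

*Proof.* A node's penalty on an attribute is at most the range of its rescaled values. The sum of these ranges over a level does not grow when we split on that attribute, and at most doubles otherwise. Hence the widths at depth $j$ sum to at most $2^{j-\lfloor j/d\rfloor}\le2^{j+1-j/d}$. Nodes at depth $j$ have size at most $2n/2^j$. With $r=n/\Lambda$, we get

$$\Delta/n\le8r^{-1/d}+3r^{-1/2}\sum_{j<J}2^{j(1/2-1/d)}.$$

The last sum is $O(1)$ for $d=1$, equals $J$ for $d=2$, and is at most $r^{1/2-1/d}/(2^{1/6}-1)$ for $d\ge3$. □

### 3.3 Record Construction

Let $\psi(t)=\lfloor(t-\sqrt{\lambda t})_+\rfloor$. This function is superadditive, because $(t-\sqrt{\lambda t})_+/t$ is nondecreasing and taking floors preserves superadditivity. A profile $M$ defines *quotas* $K(u,v)=\psi(M(u,v))$, except that $K(\text{root},v)=n_v$. A profile $A$ *fits* $M$ if $A(u,v)\ge K(u,v)$ for all $u,v$. In particular, $M$ fits itself.

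The release $\mathrm{Skel}(M)$ contains, for each node $u$ and SV $v$,

$$K(u,v)-\sum_{u'\text{ child of }u}K(u',v)$$

copies of the record $(B_u,v)$. These numbers are nonnegative and sum to $n_v$ for each $v$.

For a world $x$, we obtain $\mathrm{Cover}(x,M)$ as follows. We assign the tuples of $x$ one-to-one to records of $\mathrm{Skel}(M)$ with the same SV, and widen each record to contain the region of its tuple's leaf. We choose an assignment of least total loss. This is a minimum-cost flow problem, which we solve deterministically from the SV counts of $x$ at the leaves.

### 3.4 Proof of Soundness

**Lemma 3.** *$\mathrm{Skel}(M)$ is truthful for every world that fits $M$, and has loss at most $3\Delta$. $\mathrm{Cover}(x,M)$ is truthful for these worlds and for $x$, and has loss at most $W(x,M)+4\Delta$.*

*Proof.* Let a profile $A$ fit $M$. Going bottom-up, let each record created at $u$ with SV $v$ take one unit of column $v$ of $A$ from rows in $u$. Enough remains, as the records at and below $u$ need $K(u,v)\le A(u,v)$ units. At the root, all of $A$ is used up. If $A$ is a world, we take whole tuples and obtain a true assignment.

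A leaf $u$ creates at most $|u|$ records. Since $t-\psi(t)\le2\sqrt{\lambda t}$ for all $t\ge0$, an internal node $u$ creates at most

$$\sum_{u'\text{ child of }u}\ \sum_v2\sqrt{\lambda M(u',v)}\le2\sqrt{2\Lambda|u|}$$

records, by Cauchy–Schwarz. Thus $\mathrm{Skel}(M)$ has loss at most $3\Delta$.

Widening preserves truthfulness and, by construction, makes the release truthful for $x$. If $j$ matches a record, adding the QIs of $i$ increases its width by at most $\delta(i,j)$. Adding the leaf $u$ of $i$ then costs at most $w_u$ more, as the two regions intersect. Now compose an optimal transport from $x$ to $M$ with the above distribution of $A=M$ among the records. We get a fractional assignment of cost at most $W(x,M)+\sum_{u\text{ leaf}}|u|w_u$. By the integrality of bipartite matching, some assignment costs no more. □

### 3.5 Proof of 0-likeness

Algorithm 1 hides $s$ among its shifts along a random cycle.

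**ALGORITHM 1:** Transparent 0-likeness

1. Draw a uniformly random $n$-cycle $\sigma$, and let $\mathcal O=\{s\circ\sigma^t:0\le t<n\}$.
2. If all worlds in $\mathcal O$ fit $\Phi$, return $\mathrm{Skel}(\Phi)$.
3. If exactly one world $x\in\mathcal O$ does not fit $\Phi$, return $\mathrm{Cover}(x,\Phi)$.
4. Otherwise, suppress.

**Theorem 1.** *Algorithm 1 is transparently 0-like. On every world $s$, its loss is at most $W_0(s)+4\Delta$ with probability at least $1-1/n$.*

*Proof.* By Lemma 3, the release is truthful. It is a function of $(\sigma,\mathcal O)$, given which $s$ is uniform on $\mathcal O$. This distribution is invariant under $\sigma$, so all individuals have the same probability of holding $v$. These probabilities sum to $n_v$, hence each is $\phi_v$.

Since $W_0(s)=W(s,\Phi)$, it remains to show that, with probability at least $1-1/n$, all $s\circ\sigma^t$ with $0<t<n$ fit $\Phi$. Generate $\sigma$ from a uniform bijection $\pi:\mathbb Z_n\to[n]$ by $\sigma(\pi(z))=\pi(z+1)$. Fix $t$, a non-root node $u$, and $v$. Then $(s\circ\sigma^t)(u,v)=\sum_zI_z$, where $I_z$ indicates that $\pi(z)\in u$ and $s_{\pi(z+t)}=v$.

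Give each individual one of four types, according to membership in $u$ and possession of $v$. First suppose that the types at the $n$ positions are drawn independently with their empirical frequencies. Then $\sum_zI_z$ has mean $\mu=|u|\phi_v$. Each $I_z$ shares a position with at most two others, so the indicators split into three classes of independent ones, whose sums have means $\mu_1,\mu_2,\mu_3$.

If $\sum_zI_z<\psi(\mu)$, some class falls short of its mean by more than $\sqrt{\lambda\mu_j/3}$, because $\sum_j\sqrt{\lambda\mu_j/3}\le\sqrt{\lambda\mu}$. By (F1), this has probability at most $3e^{-\lambda/6}\le3n^{-10}$. The actual distribution arises by conditioning on the type counts, which costs a factor of at most $(n+1)^4$ by (F2). A union bound over at most $n^2$ triples $(t,u,v)$ gives $3(n+1)^4n^{-8}\le1/n$. □

## 4 Transparent β-likeness

By Lemma 1(c), Algorithm 1 suffices for $\beta<1/n$. We now assume $\beta\ge1/n$ and set $\gamma=(1-1/n)\beta$, which leaves the margin

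$$(1+\gamma)\phi_v+3n^{-4}\le(1+\beta)\phi_v.\tag{3}$$

We aim to publish $\mathrm{Cover}(s,M)$ for a γ-like profile $M$ near $s$. On its own, that release could invite a minimality attack. We therefore let worlds that resemble $M$ occasionally produce the same release, by guessing $s$ and $M$ blindly. These *decoys* outweigh $s$ if the entropy of $M$ exceeds the cost of the guess. The next two subsections secure that entropy at an extra transport cost of $O(\Delta)$.

Let $\mathrm{Ent}(M)=\sum_i\mathrm{Ent}(M_i)$. A *cut* $P$ is a set of tree nodes, called *blocks*, that partition $[n]$. The *table* of $A$ on $P$ is $(A(b,v))_{b\in P,v}$. The profile $A^P$ results from averaging the rows of $A$ within each block.

### 4.1 Delimiting the Number of Blocks

The procedure $\mathrm{Shrink}(A)$ modifies a profile $A$ bottom-up. To *flatten* a node is to replace its current rows by their average $\bar A$. We flatten every leaf. At an internal node $u$, let

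$$G=|u|\,\mathrm{Ent}(\bar A)-\sum_{i\in u}\mathrm{Ent}(A_i)=\sum_{i\in u}\mathrm{KL}(A_i\,\|\,\bar A),$$

and deterministically compute an integer $g\in[G-2,G]$. If $g\le\Lambda$, we flatten $u$. Otherwise, we replace each row $A_i$ in $u$ by $(1-\eta)A_i+\eta\bar A$, where $\eta=\Lambda/g$. We return the cut $P$ of maximal flattened nodes and the final profile $M$.

**Lemma 4.** *The profile $M$ is constant on each block of $P$, and is γ-like if $A$ is. Moreover, $W(A,M)\le\Delta$ and*

$$\mathrm{Ent}(M)\ge\mathrm{Ent}(A^P)+\Lambda(|P|-1)\ge\mathrm{Ent}(A)+\Lambda(|P|-1).$$

*Proof.* Every step preserves column sums and takes convex combinations of rows. A step above a block treats all its rows alike. This proves the first sentence.

By (2), a leaf costs at most $|u|w_u$. By (2), Pinsker's inequality, and Cauchy–Schwarz, an internal node costs at most $w_u\eta\sqrt{|u|G/2}$, with $\eta=1$ for flattening. If we flatten, then $G\le2\Lambda$. If not, then $G\le2g$ and $\eta\sqrt g\le\sqrt\Lambda$. Either way, the cost is at most $w_u\sqrt{\Lambda|u|}$, so $W(A,M)\le\Delta$.

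Steps at disjoint nodes commute, so we may first perform all steps at and below the blocks, which produces $A^P$. There remain $|P|-1$ nodes, none of them flattened. By the concavity of entropy, each adds at least $\eta G\ge\Lambda$. Concavity also gives $\mathrm{Ent}(A^P)\ge\mathrm{Ent}(A)$. □

### 4.2 Entropy of the Projection

Among the γ-like profiles nearest to $A$ in $W$, let $\mathrm{Project}(A)$ be the one that minimizes $\sum_{i,v}M_{iv}^2$. We find it by a linear program followed by (F4).

**Lemma 5.** $\mathrm{Ent}(\mathrm{Project}(A))\ge\mathrm{Ent}(A)$.

*Proof.* Let $M=\mathrm{Project}(A)$, with an optimal transport $f$ from $A$. We claim that $f^v_{ij}>0$ implies $M_{iv}\ge M_{jv}$.

Assume instead that $M_{iv}<M_{jv}$. As rows sum to 1, some SV $z$ has $M_{iz}>M_{jz}$. For small $\theta>0$, add $\theta$ to $M_{iv}$ and $M_{jz}$, and subtract it from $M_{jv}$ and $M_{iz}$. In each of the two columns, two entries move towards each other. Hence the result is a γ-like profile with a smaller sum of squares. In column $v$ we save $\theta\delta(i,j)$ by shipping less, while column $z$ costs at most $\theta\delta(i,j)$ more. Thus the result is no farther from $A$, a contradiction.

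By the claim, $M_{iv}>0$ whenever $A_{iv}>0$, and

$$\mathrm{Ent}(M)=-\sum f^v_{ij}\ln M_{jv}\ge-\sum f^v_{ij}\ln M_{iv}=-\sum_{i,v}A_{iv}\ln M_{iv}\ge\mathrm{Ent}(A).$$

The last step holds because $\mathrm{KL}(A_i\|M_i)\ge0$. □

### 4.3 Plans

**Definition 4** (Plan). *A* plan *$Z=(P,M)$ is a cut and a profile constant on its blocks, such that the entries of the table of $M$ on $P$ are multiples of $n^{-4}$, and $M_{iv}\le(1+\gamma)\phi_v+n^{-4}$ throughout.*

The *trivial plan* is $Z_0=(\{\text{root}\},\Phi)$. For a world $x$, we compute

$$(P_1,M^{(1)})=\mathrm{Shrink}(x),\qquad M^{(2)}=\mathrm{Project}(M^{(1)}),\qquad(P,M^{(3)})=\mathrm{Shrink}(M^{(2)}).$$

We then round the table of $M^{(3)}$ on $P$ to adjacent multiples of $n^{-4}$, preserving row and column sums, by a fixed outcome of (F3). Spreading the rounded table evenly within blocks gives a profile $M$, and we set $\mathrm{Plan}(x)=(P,M)$. The four steps cost at most $\Delta$, $W_\gamma(x)+\Delta$, $\Delta$, and 1, respectively. By Lemma 1(c),

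$$W(x,M)\le W_\beta(x)+3\Delta+2.\tag{4}$$

Any plan $Z=(P,M)$ defines a distribution $\nu_Z$ on worlds. First, draw a *rounding* $T$ of its table by (F3). The two laminar families are the rows of the table and the sets $\{(b,v):b\subseteq u\}$, for each SV $v$ and each node $u$ at or above the cut. Then draw a uniform world with table $T$. The number of such worlds is

$$N(T)=\prod_{b\in P}\frac{|b|!}{\prod_vT_{bv}!}\ \ge\ N_Z:=\prod_{b\in P}\frac{|b|!}{\prod_v\lceil M(b,v)\rceil!}.$$

For the trivial plan, $\nu_{Z_0}$ is uniform and $N_{Z_0}=|\Omega|$.

**Lemma 6.** *Let $y\sim\nu_Z$. Then $\Pr[y_i=v]=M_{iv}$, and $y$ violates any given quota of $M$ with probability at most $n^{-20}$. Hence $y$ fits $M$ with probability at least $1-n^{-4}$, and $\Pr[y_i=v\mid y\text{ fits }M]\le M_{iv}+n^{-4}$.*

*Proof.* The first claim holds because the rounding is unbiased. Let $\mu=M(u,v)$. If $u$ is at or above the cut, then $y(u,v)\ge\lfloor\mu\rfloor\ge K(u,v)$.

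Otherwise, given $T$, the count $y(u,v)$ is hypergeometric with mean within 1 of $\mu$. A positive quota requires $\mu>\lambda\ge60$. By (F1), it is violated with probability at most

$$\exp\left(-\frac{(\sqrt{\lambda\mu}-1)^2}{2(\mu+1)}\right)\le e^{-\lambda/3}\le n^{-20}.$$

There are at most $n$ quotas. Conditioning on an event of probability $1-p$ changes any probability by at most $p$. □

### 4.4 Decoys

A *random cut* is obtained by starting at the root and tossing a fair coin at each internal node reached, to decide whether to stop or to descend to both children. A cut $P$ arises with probability at least $4^{-|P|}$.

The procedure Guess, which does not read $s$, returns a pair $(x,Z)$ in one of two equally likely ways.

- **Global guess.** Draw a random cut, a table on it with independent uniform entries in $\{0,\dots,n\}$, and a uniform world $x$ with that table. Independently, draw another random cut and a table on it with independent uniform entries in $\{0,n^{-4},2n^{-4},\dots,n\}$. Let $Z$ be the plan with the latter cut and table.
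- **Local guess.** Draw a uniform node $u$, SV $v$, and count $c\in\{0,\dots,n\}$, and a uniform world $x$ with $x(u,v)=c$. Let $Z=Z_0$.

If no such world or plan exists, Guess fails. Let $F(x,Z)$ be the probability that it returns $(x,Z)$.

**Lemma 7.** *If $x$ does not fit $\Phi$ and $Z=\mathrm{Plan}(x)$, then $F(x,Z)\,N_Z\ge n^{10}$.*

*Proof.* Let $Z=(P,M)$. If $|P|=1$, then $Z=Z_0$. Some count $c=x(u,v)$ violates a quota of $\Phi$. By Lemma 6, at most $n^{-20}|\Omega|$ worlds share that count. There are at most $n^3$ triples $(u,v,c)$, so the local guess gives $F(x,Z)N_Z\ge n^{17}/2$.

Now let $|P|\ge2$, so that $p=|P_1|+|P|\ge3$. By Lemmas 4 and 5,

$$\mathrm{Ent}(M^{(3)})-\mathrm{Ent}(x^{P_1})\ge\Lambda(p-2)\ge\Lambda p/3\ge20mp\ln n.\tag{5}$$

By (F2), at most $e^{\mathrm{Ent}(x^{P_1})}$ worlds share the table of $x$ on $P_1$. Since $4(n+1)\le n^2$ and $4(n^5+1)\le n^6$, the global guess gives

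$$F(x,Z)\ge\tfrac12\,n^{-2m|P_1|-6m|P|}\,e^{-\mathrm{Ent}(x^{P_1})}.\tag{6}$$

Next, $\lceil t\rceil!\le n^3(t/e)^t$ for real $t\in[0,n]$. Indeed, $k!\le ek(k/e)^k$ for integers $k\ge1$, and $t\ln t-t$ has derivative at most $\ln n$ on $(0,n]$. We also have $|b|!\ge(|b|/e)^{|b|}$ and $\lceil M(b,v)\rceil\le\lceil M^{(3)}(b,v)\rceil$. Therefore

$$N_Z\ge n^{-3m|P|}\,e^{\mathrm{Ent}(M^{(3)})}.\tag{7}$$

Together, (5)–(7) give $F(x,Z)N_Z\ge\frac12n^{11mp}\ge n^{10}$. □

### 4.5 Algorithm for β-likeness

**ALGORITHM 2:** Transparent β-likeness

If $n<\Lambda$, suppress. Else, if $\beta<1/n$, run Algorithm 1. Else, take exactly one of three branches.

1. *With probability $1/n$:* suppress.
2. *With probability $n^{-5}$:* run Guess to get $x$ and $Z=(P,M)$, and draw a rounding $T$ for $Z$. If $s$ has table $T$ on $P$ and fits $M$, return $\mathrm{Cover}(x,M)$ with probability $N_Z/N(T)$. In all other cases, including failure of Guess, suppress.
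3. *With the remaining probability:* if $s$ fits $\Phi$, return $\mathrm{Skel}(\Phi)$. Otherwise, compute $(P,M)=\mathrm{Plan}(s)$ and return $\mathrm{Cover}(s,M)$.

All steps take polynomial time. In particular, Shrink evaluates entropies only to constant additive error, and each of its steps multiplies a common denominator by a polynomially bounded integer. All random choices have rational probabilities of polynomial bit length, so fair coins realize them exactly in expected polynomial time.

### 4.6 Proof of β-likeness

**Theorem 2.** *There is an absolute constant $C$ such that, for all QIs, all supports, and every rational $\beta\ge0$, Algorithm 2 runs in expected polynomial time and has the following properties.*

*(a) It is transparently β-like against the adversary of Definition 1, and each of its releases has a witness.*

*(b) On every world $s$, its GCP is at most $\mathrm{OPT}_\beta(s)+C\varepsilon$, with $\varepsilon$ as in (1), both in expectation and with probability at least $1-2/n$.*

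*Proof.* The case $n<\Lambda$ was settled in Section 3.2. The case $\beta<1/n$ follows from Theorem 1 and Lemmas 1 and 2. We consider the three branches.

(a) Every release is truthful by Lemma 3. We let the adversary see a *label* that determines the release. The label is "suppressed" after suppression, "plain" if Branch 3 finds that $s$ fits $\Phi$, and $(x,Z)$ if Branch 2 or 3 returns $\mathrm{Cover}(x,M)$ for the plan $Z=(P,M)$. The posterior given a release is a mixture of posteriors given labels. By (3), it suffices to bound the latter by $(1+\gamma)\phi_v+3n^{-4}$.

Every world yields "suppressed" with probability in $[n^{-1},n^{-1}+n^{-5}]$. Hence that label gives a posterior of at most $(1+n^{-4})\phi_v$.

Given "plain", the world is uniform among those that fit $\Phi$. Lemma 6, applied to $Z_0$, bounds the posterior by $\phi_v+n^{-4}$.

Consider a label $(x,Z)$. A world $y$ that fits $M$ and has table $T_y$ on $P$ yields it through Branch 2 with probability

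$$n^{-5}F(x,Z)\Pr[T=T_y]\frac{N_Z}{N(T_y)}=n^{-5}F(x,Z)\,N_Z\,\nu_Z(y).\tag{8}$$

Worlds that do not fit $M$ never do so. Given the label and Branch 2, the world thus follows $\nu_Z$ conditioned on fitting $M$. By Lemma 6 and Definition 4, individual $i$ then holds $v$ with probability at most $(1+\gamma)\phi_v+2n^{-4}$.

Branch 3 yields this label only from the single world $x$, with probability at most 1, and only if $x$ does not fit $\Phi$ and $Z=\mathrm{Plan}(x)$. In that case, by Lemmas 6 and 7, the probabilities (8) sum over $y$ to at least $n^5(1-n^{-4})\ge n^4$. As the prior is uniform, Branch 3 has posterior probability at most $n^{-4}$. The required bound follows, and Lemma 1(a) provides the witness.

(b) Branch 3 is taken with probability at least $1-2/n$. By Lemma 3, (4), and Lemma 1(b), its loss is at most

$$W_\beta(s)+7\Delta+2\le n\,\mathrm{OPT}_\beta(s)+7\Delta+2.$$

We divide by $n$ and apply Lemma 2. Since GCP never exceeds 1, the other branches add at most $2/n=O(\varepsilon)$ to the expectation. □

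**Corollary 1.** *Let $\ell$ be a positive integer with $n_v<n/\ell$ for all $v$. With $1/\ell$ in place of $(1+\beta)\phi_v$ in Definitions 2 and 3, some scheme attains the guarantees of Theorem 2 for ℓ-diversity.*

*Proof.* For $n\ge\Lambda$, run the three branches with $(1-1/n)/\ell+\phi_v/n$ in place of $(1+\gamma)\phi_v$. As $1/\ell-\phi_v\ge1/(\ell n)\ge n^{-2}$, the margin (3) holds. Mixing with $\Phi$ as in Lemma 1(c) gives (4). All other arguments use only that the bounds are the same for all individuals and that $\Phi$ obeys them. □

## 5 The Price of Transparency

We now evaluate the excess in Theorem 2 against all transparent schemes, regardless of running time.

**Lemma 8.** *If all QIs are numerical and $s$ is uniform, every transparently β-like scheme has expected loss at least $2\,\mathbb E[W_\beta(s)]$.*

*Proof.* Fix a release, and a true assignment for each possible world. Let $o_r(y)$ be the owner of record $r$ in world $y$. Draw $y$ and $y'$ independently from the posterior. The profile $\mathbb E[y']$ is β-like. Shipping each record's SV from $o_r(y)$ to $o_r(y')$ and averaging over $y'$ shows that

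$$\mathbb E[W_\beta(y)]\le\sum_r\mathbb E[\delta(o_r(y),o_r(y'))].$$

If $U,U'$ are independent with a common distribution function $H$ on an interval of length $L$, then $\mathbb E|U-U'|=\int2H(1-H)\le L/2$. Applying this to each attribute, the term of $r$ is at most half its width. We average over releases. □

**Theorem 3.** *Let $1+\beta=h/k$ with integers $h\ge k\ge1$. There is a constant $c>0$, depending only on $h$ and $k$, with the following property. For all $d\ge1$, $m>1+\beta$, and $n=km\kappa$ with an integer $\kappa\ge2(h+1)$, there are numerical QIs and supports such that every transparently β-like scheme has, on some world $s$, expected GCP at least $\mathrm{OPT}_\beta(s)+c\,(m/n)^{1/d}$.*

*Proof.* Let the domain be $[0,1]^d$, so that $\delta$ is the $L_1$ distance divided by $d$. For $\rho=\kappa^{-1/d}/6$, a $\delta$-ball of radius $\rho$ has volume at most $(2d\rho)^d/d!\le(2e\rho)^d<1/\kappa$. We can thus greedily choose $\kappa$ *sites* at pairwise distances above $\rho$. Place $a=km$ individuals at each site, and give each SV support $k\kappa$. A β-like profile puts at most $h$ units of any SV at any site.

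First, we show that $n\,\mathrm{OPT}_\beta(s)\le W_\beta(s)$ here. An optimal transport fractionally sends each tuple to sites, so that each site receives $a$ units in all and at most $h$ of each SV. These are network flow constraints with integer data, so an integral solution costs no more. Publish each tuple with the smallest region containing its origin and its destination, whose width is their distance. Spreading each record evenly over the individuals at its destination gives a witness.

By Lemma 8, the expected excess GCP on a uniform world is therefore at least $\mathbb E[W_\beta(s)]/n$. Each pair of a site and an SV with count $q=h+1$ adds at least $\rho$ to $W_\beta(s)$.

It remains to bound the probability of that count. Note that $a\ge q$, $k\kappa\ge2q$, and $m\ge2$. Any $q$ given individuals at a site all hold $v$ with probability at least $(2m)^{-q}$. Each further individual there then avoids $v$ with conditional probability at least

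$$1-\frac{k\kappa}{n-a}\ge1-\frac3{2m}\ge e^{-3/m}.$$

Hence the count equals $q$ with probability at least

$$\binom aq(2m)^{-q}e^{-3k}\ge\left(\frac k{2q}\right)^qe^{-3k}=:p_0.$$

There are $n/k$ pairs, so the average excess is at least $p_0\rho/k\ge\frac{p_0}{6k}(m/n)^{1/d}$. Some world attains at least this average. □

## 6 Resistance to Attacks

Theorem 2(a) bounds the full posterior. It therefore covers the minimality attack [15] and every other use of the algorithm by the adversary of Definition 1.

The proof depends on the uniform prior. Under that prior, strongly correlated data are so unlikely that a rare decoy is the better explanation of their release. An adversary who expects correlations between QIs and SVs, or knows some SVs, is not bound by Theorem 2(a). Two properties hold regardless of the prior: each release has a witness, and individuals within a leaf are interchangeable.

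**Lemma 9.** *For $n\ge\Lambda$, the distribution of the release depends on $s$ only through its SV counts at the leaves, which are fixed by the QIs and hold at least $\Lambda$ individuals each.*

*Proof.* Fitting, tables on cuts, Plan, and Cover depend on a world only through these counts. For Algorithm 1, let a permutation $\tau$ preserve every leaf. The orbit of $s\circ\tau$ under the uniform $n$-cycle $\tau^{-1}\sigma\tau$ is $\{y\circ\tau:y\in\mathcal O\}$, which yields the same release as $\mathcal O$. □

## 7 Conclusions

For one sensitive attribute and a uniform prior, heterogeneous generalization can provide exact posterior β-likeness in expected polynomial time, with expected GCP within $O(\varepsilon)$ of the syntactic optimum on every input. For fixed rational β, $m>1+\beta$, and $d\ge2$, this worst-case excess is optimal up to logarithmic factors. It remains open to remove those factors, to determine the rate for $d=1$, and to reduce the constants to a practical size.
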